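# One Bellman Equation Suffices: A Short Proof of the Stage Guarantee for Sequential Agent Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Agent Tuning (SAT), due to Xie, Xu, Fan and Liu, trains a team of language models one agent at a time. Its main theorem bounds the change in return over a stage by a natural-gradient gain minus three penalties. The known route combines an occupancy-shift lemma, a KL decomposition, single-step and joint-stage bounds, and a concentration inequality. We prove the theorem, with the same constants and for every discount factor, from the Bellman equation for the difference of two value functions. The proof is deterministic and never compares two occupancy measures. For $\gamma\ge 2/3$ it shrinks further: the inequality holds for every update in the trust region, without smoothness, optimization or sampling assumptions. The threshold $2/3$ is sharp.

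## 1 Introduction

Updating one agent of a team changes the states that all the agents visit. SAT [1] limits this effect with a KL trust region for each agent and gives a lower bound on the return after a full stage of updates ([1], §4.1 and Theorem 4.7). Its analysis treats the movement of the state distribution as the central difficulty. This raises a question: *does the guarantee require tracking that movement at all?*

It does not. We keep the old state distribution throughout and study the difference $D$ between the new and old value functions. A crude bound on $D$ already produces the exact penalty of [1]. Moreover, Cauchy–Schwarz shows that the gain is at most $(1-\gamma)/\gamma$ times that penalty. When $\gamma\ge2/3$, the penalty therefore pays for both the claimed gain and the worst possible loss.

The statement in [1] does not name the update rule. For $\gamma\ge2/3$ we need none. Below $2/3$ the inequality is false for arbitrary updates, so we state the condition behind the gain formula: the update does as well on the centered surrogate as the natural-gradient step, up to an error. Our contributions are as follows.

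- We prove the stage guarantee for all $\gamma\in(0,1)$, using Pinsker's inequality and elementary algebra (Sec. 4).
- We identify update rules that it covers, including a sampled rule with the original confidence level (Sec. 5).
- We show that the conditions we make explicit cannot be omitted (Sec. 6).

## 2 Related Work

**Sequential Multi-Agent Updates.** HATRPO [3] and A2PO [4] establish improvement bounds for agent-by-agent training. SAT [1] adds the information-geometric gain and the sampling term. Its successor TeamTR [2] works with expected KL constraints and again uses an occupancy-shift lemma. We take definitions from [1, 2], but none of their results. We have not seen the separately hosted appendix of [1], so our comparisons refer to the proof outline in that paper.

**Policy Improvement and Trust Regions.** The standard proofs start from the performance difference lemma and then compare two state distributions, by coupling [5, 6] or by a resolvent identity [7, 8]. Achiam [7] is closest to our argument. Our identity (1) is his Lemma 1. He also remarks that inserting the new policy's value function gives an exact formula, which he sets aside as impractical to evaluate. We use that exact formula and bound the unknown value difference, as in the usual proof of the simulation lemma of [9]. The resulting surrogate inequality is known; the saving is that it needs no occupancy comparison.

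**Natural Gradients.** Our comparison step is the natural policy gradient [10], scaled as in [6]. The upper bound on its gain is the Cauchy–Schwarz step of the Cramér–Rao inequality. To our knowledge, its use to prove the SAT bound for arbitrary updates is new, as is the threshold $2/3$.

## 3 Preliminaries

**Environment and policies.** Consider an MDP with bounded reward $r$, kernel $P$, initial law $\mu$ and discount $\gamma\in(0,1)$. A team policy is a product of $n$ agent policies, and an inactive agent plays a fixed no-op. For bounded functions $f(s,a)$ and $u(s)$, write
$$(\pi f)(s)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a),\qquad (Pu)(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}u(s').$$
Then
$$V^\pi=\pi(r+\gamma PV^\pi),\qquad A^\pi=r+\gamma PV^\pi-V^\pi,\qquad \pi A^\pi=0,\qquad J(\pi)=\mathbb E_\mu V^\pi .$$
The occupancy is $d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr_\pi(s_t\in\cdot)$. Since $\sum_t\gamma^t\big(u(s_t)-\gamma u(s_{t+1})\big)=u(s_0)$, it satisfies
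$$\mathbb E_{d^\pi}[u-\gamma\,\pi Pu]=(1-\gamma)\,\mathbb E_\mu u. \tag{1}$$

**Per-state trust regions.** A stage is a sequence $\pi_{\rm cur}=\hat\pi^0,\dots,\hat\pi^n=\bar\pi$ in which step $i$ changes only agent $\sigma(i)$. At step $i$ we abbreviate
$$\pi=\hat\pi^{i-1},\qquad \pi'=\hat\pi^{i},\qquad d=d^\pi,\qquad A=A^\pi .$$
Let $k_i(s)$ be the KL divergence of that agent's new action law from its old one. The trust region is $k_i(s)\le\delta_i$ for all $s$. The unchanged factors sum out of $\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1$, so Pinsker's inequality $\|p-q\|_1\le\sqrt{2D_{\rm KL}(p\|q)}$ gives
$$|(\pi'-\pi)f|(s)\le\|f\|_\infty\sqrt{2k_i(s)}\le\|f\|_\infty\sqrt{2\delta_i}. \tag{2}$$

**Surrogate and bias.** Let $\widehat A_i(s,a)$ be the advantage estimate, or its mean if it is random. As in [1, 2], both $|A|$ and $|\widehat A_i|$ are at most $A_{\max}$ at every step. Put
$$B=\frac{A_{\max}}{1-\gamma},\qquad L_i(\pi')=\frac{\mathbb E_d[\pi'\widehat A_i]}{1-\gamma},\qquad \zeta_i=\big|\mathbb E_d[\pi'(\widehat A_i-A)]\big| .$$
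This definition of $\zeta_i$ is the one in [2]. Any larger quantity, such as $\|\widehat A_i-A\|_\infty$, may be used instead. We call the surrogate *centered* if $L_i(\pi)=0$, as holds for the true advantage.

**Information-geometric quantities.** Let $\psi$ be the score $\nabla_\theta\log\pi^{\sigma(i)}_\theta$ at the current parameters. With expectations over $s\sim d$ and $a\sim\pi(\cdot|s)$, the surrogate gradient and the Fisher matrices are
$$g_i=\frac{\mathbb E[\widehat A_i\psi]}{1-\gamma},\qquad F_i=\mathbb E[\psi\psi^\top],\qquad F_i^{\rm reg}=F_i+\epsilon I\quad(\epsilon>0).$$
Let $\pi_\Delta$ be the team obtained by adding $\Delta$ to those parameters. The *local smoothness* assumption of [1], with constant $L_i^{\rm loc}\ge0$, is
$$L_i(\pi_\Delta)\ge L_i(\pi)+g_i^\top\Delta-\tfrac12L_i^{\rm loc}\|\Delta\|^2 .$$
For an effective radius $0\le\bar\delta_i\le\delta_i$, the gain is
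$$\Gamma_i=\kappa_i^{\rm reg}\sqrt{\bar\delta_i}-a_i^{\rm reg}\bar\delta_i,\qquad \kappa_i^{\rm reg}=\sqrt{2g_i^\top(F_i^{\rm reg})^{-1}g_i},\qquad a_i^{\rm reg}=\frac{L_i^{\rm loc}}{\lambda_{\min}(F_i^{\rm reg})}.$$
The *natural step* is $\Delta_i=2\sqrt{\bar\delta_i}\,(F_i^{\rm reg})^{-1}g_i/\kappa_i^{\rm reg}$, with $\Delta_i=0$ if $g_i=0$. By substitution,
$$g_i^\top\Delta_i=\kappa_i^{\rm reg}\sqrt{\bar\delta_i},\qquad \Delta_i^\top F_i^{\rm reg}\Delta_i\le2\bar\delta_i. \tag{3}$$

## 4 Theoretical Framework

We first state the guarantee. Sections 4.2 and 4.3 contain its entire proof.

### 4.1 Main Theoretical Guarantee

**Theorem 4.1 (Stage guarantee, any order).** *Let every step obey its trust region, and let $e_1,\dots,e_n\ge0$. Assume one of the following.*

**(a)** *The discount $\gamma\in(0,1)$ is arbitrary. At each step the surrogate is centered, local smoothness holds at $\Delta_i$, and $L_i(\hat\pi^i)\ge L_i(\pi_{\Delta_i})-e_i$.*

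**(b)** *The discount satisfies $\gamma\ge2/3$, and the updates are arbitrary.*

*Then*
$$
\begin{aligned}
J(\bar\pi)-J(\pi_{\rm cur})\ \ge\ &\underbrace{\sum_{i=1}^n\Big(\kappa_i^{\rm reg}\sqrt{\bar\delta_i}-a_i^{\rm reg}\bar\delta_i\Big)}_{\text{gain}}
-\underbrace{\frac{2\gamma A_{\max}}{(1-\gamma)^2}\sum_{i=1}^n\sqrt{\tfrac12\delta_i}}_{\text{shift penalty}}\\
&-\underbrace{\frac1{1-\gamma}\sum_{i=1}^n\zeta_i}_{\text{bias}}
-\underbrace{\sum_{i=1}^ne_i}_{\text{update error}} .
\end{aligned}\tag{4}
$$
*In case (a), the trust region may be relaxed to $\mathbb E_d\,k_i\le\delta_i$. In case (b), the last two sums may be deleted.*

**Remark (Recovering the original statement).** The display in [1, Theorem 4.7] is (4) with $e_i$ equal to
$$\xi_i=B\sqrt{\frac{\log(2n/\delta_{\rm conf})}{2N_i}},$$
where $N_i$ is the episode budget. The display in [1, §4.1] is its case $\bar\delta_i=\delta_i$. So the original inequality holds with probability one for updates that match the natural step, and for all trust-region updates when $\gamma\ge2/3$. In both situations the sampling term is unnecessary.

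### 4.2 Value Difference: definition and per-state control

Fix a step and put $D=V^{\pi'}-V^{\pi}$. This function is bounded, and $J(\pi')-J(\pi)=\mathbb E_\mu D$. Subtracting $V^\pi$ from the Bellman equation for $V^{\pi'}$ gives
$$D=\pi'A+\gamma\,\pi'PD. \tag{5}$$
Taking sup norms and rearranging,
$$\|D\|_\infty\le\frac{\|\pi'A\|_\infty}{1-\gamma}\le B. \tag{6}$$

### 4.3 Proof of the Stage Guarantee

Write $b=B\sqrt{2\delta_i}$, so that the shift penalty of step $i$ is $\frac{\gamma}{1-\gamma}b$. The returns telescope over the stage, so it suffices to prove
$$\mathbb E_\mu D\ \ge\ \Gamma_i-\frac{\gamma}{1-\gamma}\,b-\frac{\zeta_i}{1-\gamma}-e_i. \tag{7}$$

**Case (a).** Apply (1) to $u=D$, substitute (5), and bound the last term by (2) and (6):
$$
(1-\gamma)\,\mathbb E_\mu D=\mathbb E_d[\pi'A]+\gamma\,\mathbb E_d[(\pi'-\pi)PD]\ \ge\ (1-\gamma)L_i(\pi')-\zeta_i-\gamma b. \tag{8}
$$
This needs only $\mathbb E_d\,k_i\le\delta_i$, because $\mathbb E_d\sqrt{2k_i}\le\sqrt{2\,\mathbb E_dk_i}$. By (3), $\|\Delta_i\|^2\le2\bar\delta_i/\lambda_{\min}(F_i^{\rm reg})$, so the hypotheses give
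$$L_i(\pi')\ \ge\ g_i^\top\Delta_i-\tfrac12L_i^{\rm loc}\|\Delta_i\|^2-e_i\ \ge\ \Gamma_i-e_i. \tag{9}$$
Inserting (9) in (8) proves (7).

**Case (b).** Since $\pi'A=(\pi'-\pi)A$, (2) and (6) give $\|D\|_\infty\le b$. By (3) and Cauchy–Schwarz,
$$\Gamma_i\ \le\ g_i^\top\Delta_i=\frac{\mathbb E[\widehat A_i\,\psi^\top\Delta_i]}{1-\gamma}\ \le\ B\sqrt{\Delta_i^\top F_i\Delta_i}\ \le\ b. \tag{10}$$
Hence $\mathbb E_\mu D\ge-b\ge\Gamma_i-2b$. As $\gamma/(1-\gamma)\ge2$, this proves (7) without its last two terms. $\qquad\blacksquare$

### 4.4 Structural Properties

**Order and replacement.** The proof applies to each realized sequence of policies, so the order $\sigma$ may depend on the data. It never requires a new agent to share the old agent's parametrization, so it covers plug-and-play replacements that meet the same hypotheses. If an agent is replaced before the stage, the theorem applies with $\pi_{\rm cur}$ equal to the resulting team.

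**Size of the certificate.** The bounds (10) and $\|D\|_\infty\le b$ hold for every $\gamma$ under the per-state trust region. By (10), the right side of (4) is never positive when $\gamma\ge1/2$. In that range the theorem limits the loss but cannot certify a strict improvement. Using $\|D\|_\infty\le b$ in (8) removes this obstruction: the penalty for step $i$ becomes $2\gamma A_{\max}\delta_i/(1-\gamma)^2$, which is linear in $\delta_i$ as in [6].

**Uncentered estimates.** If $\zeta_i=\|\widehat A_i-A\|_\infty$ and $\delta_i\le1/2$, case (a) does not need centering. Following [7], use (2) to write
$$\mathbb E_d[\pi'A]=\mathbb E_d[(\pi'-\pi)A]\ge(1-\gamma)\big(L_i(\pi')-L_i(\pi)\big)-\zeta_i\sqrt{2\delta_i}.$$
Then (8) and (9) hold with $L_i(\pi')-L_i(\pi)$ in place of $L_i(\pi')$.

## 5 Algorithms

For $\gamma\ge2/3$, Theorem 4.1 covers every algorithm that respects the trust regions, however it reuses its rollouts. This section describes rules covered for every $\gamma$, given a centered surrogate and local smoothness at $\Delta_i$. The proof above does not depend on it.

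**Natural steps and surrogate maximization.** The Fisher–KL bridge of [1] says that a step $\Delta$ has expected KL divergence $\frac12\Delta^\top F_i\Delta+o(\|\Delta\|^2)$. For small $\Delta$ this is at most $\frac12\Delta^\top F_i^{\rm reg}\Delta$, since the regularizer absorbs the remainder. By (3), at small radii the natural step therefore has expected KL at most $\bar\delta_i$.

Thus (4) holds with $e_i=0$ for the natural step itself and for any maximizer of $L_i$ over the expected-KL region, including when $\bar\delta_i=\delta_i$. It also holds for a maximizer over the per-state region, at every effective radius whose natural step lies in that region.

**Sampled acceptance.** Fix a proposal $\pi'$ in the trust region, and then draw $N_i$ independent episodes from $\pi$. Let $\widehat L_i$ be an average of per-episode terms that have mean $L_i(\pi')$ and lie in an interval of length $B$. This is the range that yields the constant in [1, Theorem 4.9]. For example, $\sum_t\gamma^t\big((\pi'-\pi)\widehat A_i\big)(s_t)$ qualifies when $\delta_i\le1/8$, by (2).

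Accept the proposal if $\widehat L_i\ge\Gamma_i$, and otherwise use one of the preceding rules. Conditionally on the past, Hoeffding's inequality [11] gives
$$\Pr\big(\widehat L_i-L_i(\pi')>\xi_i\big)\le e^{-2N_i\xi_i^2/B^2}=\frac{\delta_{\rm conf}}{2n}.$$
So with probability at least $1-\delta_{\rm conf}$, every step has $L_i(\hat\pi^i)\ge\Gamma_i-\xi_i$. Together with (8), this gives (4) with $e_i=\xi_i$.

**Optimizer rate.** The $O(1/K)$ rate quoted beside the guarantee ([1], Theorem 4.8) is logically separate from (4). We recall the textbook argument [12], which takes the parameter regions to be closed and convex.

Suppose $\|\nabla\log\pi\|\le B_1$ and $\|\nabla^2\log\pi\|\le B_2$ on those regions. The identity $\nabla^2\pi=\pi(\nabla^2\log\pi+\nabla\log\pi\,\nabla\log\pi^\top)$ shows that $G=\sum_iL_i$ is block-smooth with constant $\ell=B(B_2+B_1^2)$. A projected gradient step $v$ with step size $\eta\le1/\ell$ satisfies $\nabla G^\top v\ge\|v\|^2/\eta$, so it raises $G$ by at least $\frac\eta2\|v/\eta\|^2$. Over $K$ steps, the average of $\|v/\eta\|^2$ is therefore at most $2(\sup G-G(\theta^0))/(K\min\eta)$.

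## 6 Examples

We show that the conditions in case (a) are needed for the statement itself.

**Setup.** Take one agent, $m$ absorbing states with $\mu$ uniform, actions $a=\pm1$, and reward $r(s,a)=a$. Let $\pi_\theta(a|s)=(1+a\theta_s)/2$ and start at $\theta=0$. Use the exact advantage $\widehat A=A=a$, so that $A_{\max}=1$ and $\zeta=0$. With $H=1/(1-\gamma)$,
$$J(\pi_\theta)=L(\pi_\theta)=\frac Hm\sum_s\theta_s,\qquad g=\frac Hm\mathbf 1,\qquad F=\frac Im,\qquad L^{\rm loc}=0 .$$
The KL divergence at state $s$ is $\theta_s^2/2+O(\theta_s^4)$. The trust region is thus $|\theta_s|\le t$, where $t/\sqrt{2\delta}\to1$ as $\delta\to0$. For $\epsilon=\rho/m$ and $\bar\delta=\delta$, the gain is $\Gamma=H\sqrt{2\delta/(1+\rho)}$.

Choose $\rho$ small, then $\delta$ small, then $N$ large, then $m$ large. Measured in units of $H\sqrt{2\delta}$, the right side of (4) with $e=\xi$ comes arbitrarily close to $1-\frac{\gamma}{1-\gamma}$. We use these units below.

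**The threshold $2/3$ is sharp.** The feasible update $\theta\equiv-t$ changes the return by an amount tending to $-1$. It therefore violates (4) for every $\gamma<2/3$.

Maximizing an empirical surrogate does not prevent this. The update equal to $t$ on the at most $N$ sampled states and $-t$ elsewhere is such a maximizer, and it has the same limit. If the unsampled states are left unchanged instead, the limit is $0$, which still violates (4) for $\gamma<1/2$.

**The effective radius must be attainable.** Keep the reward on one quarter of the states and set it to zero elsewhere. The gain is halved, while the best update in the per-state region earns $1/4$ in the limit. For $\gamma<1/5$ we have $\frac12-\frac\gamma{1-\gamma}>\frac14$, so no update in that region satisfies (4) with $\bar\delta=\delta$.

**Centering matters.** Take $r=0$, $\widehat A=a-t$ and $A_{\max}=1+t$. The gain is as in the setup. The update $\theta\equiv t$ maximizes the surrogate and has $\zeta=0$, but the return does not change. So (4) fails for $\gamma<1/2$.

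## 7 Conclusion

The SAT stage guarantee follows by averaging the Bellman equation (5) under the old occupancy and inserting the natural step. This removes the occupancy-shift lemma, the KL decomposition and the concentration argument from the proof. For $\gamma\ge2/3$, the two bounds $\|D\|_\infty\le b$ and $\Gamma_i\le b$ suffice, and the guarantee follows from the trust region and bounded advantages alone.
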